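\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Esp}{\mathcal{E}_{\mathrm{sp}}}
\newcommand{\EP}{\mathcal{E}_{\mathrm{P}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Exact Asymptotics of Ratio List Decoding Between the Critical Rates for Nonsingular Binary-Input Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ratio list decoding, a code with $M_n$ messages is allowed lists of size $L_n$, and the supremum of the achievable values of $\frac1n\log(M_n/L_n)$ is the channel capacity. We sharpen this coding theorem for memoryless binary-input symmetric channels that have a finite output alphabet and are nonsingular, that is, not equivalent to an erasure channel. This class contains the binary symmetric channel.

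For a fixed list size $L\ge2$, and for every normalized log-ratio strictly between the critical rate for list size $L$ and the ordinary critical rate, we determine the smallest error probability over all codes up to a factor $1+o(1)$. Random codes attain it, and it exceeds the sphere-packing bound by a factor that stays away from one. If the channel has two incommensurable finite log-likelihood ratios, this factor tends to $L^s\Gamma(L-s)/\Gamma(L)$, where $-s$ is the slope of the sphere-packing exponent. When $L_n\to\infty$, the same expression for the error probability holds at every positive normalized log-ratio below capacity, and the factor tends to one. The main step is a converse which shows that, in the stated range, the number of likely codewords of an optimal code fluctuates at least as much as a Poisson variable.
\end{abstract}

\section{Introduction}
A list decoder answers with a set of messages, and it succeeds if the transmitted message belongs to this set \cite{Elias57,Wozencraft58}. Somekh-Baruch \cite{SB} proposed to measure such a scheme by the ratio of the number of messages $M_n$ to the permitted list size $L_n$. Two kinds of error are counted: the list may miss the message, and it may be too long. The main theorem of \cite{SB} states that both probabilities can be made to vanish if the normalized log-ratio $\rho$ satisfies $0<\rho<C$, and that they cannot if $\rho>C$, where $C$ is the capacity.

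In this paper we ask how small the sum of the two probabilities can be, and whether the answer still depends on $M_n$ and $L_n$ only through their ratio.

The exponential order is classical. Let $R_s=E_0'(s)$, where $E_0$ is Gallager's function. Then $R_0=C$, $R_1$ is the ordinary critical rate, and $R_L$ is the critical rate for list size $L$. For $R_L\le\rho<C$, the sphere-packing bound and the random coding bound for list size $L$ have the same exponent \cite{Elias57,SGB67,Gallager68,Merhav14}. For symmetric channels and $L=1$, the polynomial prefactor above the critical rate is also known \cite{Elias55,Dobrushin62,AW21}, and the average over a random ensemble has been evaluated up to a factor $1+o(1)$ \cite{Honda15}. On the converse side, the standard tool is the hypothesis testing form of the sphere-packing bound \cite{PPV10}, which applies to lists \cite[Proposition 3]{TM14}; see \cite{EF26} for a recent one-shot treatment. That bound depends only on the ratio, and a constant factor separates it from random coding. A similar gap remains at fixed error probability \cite{Moulin17,Gap26}. To the best of our knowledge, the optimal constant has not been determined for the binary symmetric channel (BSC) at any fixed list size and any rate in $(0,C)$.

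We determine it for memoryless, nonsingular, binary-input symmetric channels with finitely many outputs, in the following two cases:
\begin{itemize}
\item The list size is a fixed $L\ge2$ and $R_L<\rho<R_1$. Here no code improves on random coding by any constant factor, and the sphere-packing bound is not attained.
\item The list size tends to infinity, at any speed, and $0<\rho<C$. Here the sphere-packing bound is attained. This case is elementary and is included for comparison.
\end{itemize}
Thus the ratio alone does not determine the optimal performance. The new part is the converse in the first case, which holds for all encoders, including stochastic ones. It does not cover $L=1$, or fixed list sizes at rates $\rho\ge R_1$.

For the BSC, the converse says that the Hamming balls around the codewords of a good code overlap at least as much as randomly placed balls. The closest result of this type that we know is due to Hoehner and Kur \cite{HK}. They proved that random partial coverings of the sphere in $\mathbb R^d$ are asymptotically optimal among antipodal families of $e^{o(\sqrt d)}$ equal caps. Our families are exponentially large, and the method is different. We pass to a limiting point process of likely codewords, whose law is invariant under flipping an output symbol. We then show that any two of its points move either together or independently.

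Deriving Poisson statistics from invariance is an idea from the theory of particle systems \cite{Liggett78,RA05,AA09}. Janvresse, Roy and de la Rue \cite{JRR17} proved such a result for point processes that are invariant under suitable infinite-measure transformations and have moments of all orders. Sampling random coordinates to obtain an exchangeable limit, and deducing positivity of overlaps from an invariance property, are techniques of spin glass theory \cite{Panchenko13}. We borrow these ideas, but we use none of these theorems. The comparison with a Poisson variable in the direct part is standard, and it was applied to list decoding in \cite{BFGG22}.

Section \ref{sec:def} contains the definitions. Section \ref{sec:main} states the coding theorem and reduces it to a theorem on point processes, which is proved in Section \ref{sec:pp}. Section \ref{sec:disc} discusses what remains open.

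\section{Problem Formulation and Definitions}\label{sec:def}
Logarithms are natural, and $x^+=\max\{x,0\}$. The channel $W$ is memoryless, with input alphabet $\{0,1\}$ and a finite output alphabet $\calY$, every letter of which can occur. We assume throughout that $W$ is
\begin{itemize}
\item \emph{symmetric}: there is an involution $y\mapsto\bar y$ of $\calY$ with $W(y|1)=W(\bar y|0)$;
\item \emph{nonsingular}: there is $b\in\calY$ with $W(b|0)>W(b|1)>0$.
\end{itemize}

A message $S$, uniform on $\{1,\dots,M\}$, is sent by a possibly stochastic encoder, and the decoder outputs a list $\calL(Y^n)$. A ratio function $r(M,n)\in[1,M]$, as in \cite{SB}, permits lists of size $L=\lfloor M/r(M,n)\rfloor$. Since $r\le M/L\le2r$, the rounding does not affect the limit of the normalized log-ratio.

\begin{definition}
Let $\epsilon=\Pr(S\notin\calL(Y^n))$ and $\zeta=\Pr(|\calL(Y^n)|>L)$. The minimum of $\epsilon+\zeta$ over all encoders and decoders is denoted by $\calE^*(n,M,L)$.
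\end{definition}

Replacing each overlong list by the empty list does not increase $\epsilon+\zeta$. Each message can then be assigned its best codeword. For given codewords, it is optimal to list the $L$ most likely messages. Therefore
\begin{equation}\label{eq:exact}
\calE^*=\min_{x_1,\dots,x_M}\frac1M\sum_{y\in\calY^n}\int_0^\infty\big(|\{m:W^n(y|x_m)>v\}|-L\big)^+dv .
\end{equation}

The \emph{pattern} of $y\in\calY^n$ is the sequence of sets $A(y)=(\{y_i,\bar y_i\})_{i\le n}$. By symmetry, for every code, the average of the count in (\ref{eq:exact}) over the outputs with pattern $A(y)$ is
\[
\lambda(y,v)=M2^{-n}\,|\{x\in\{0,1\}^n:W^n(y|x)>v\}| .
\]
Let $\Poi(\lambda)$ be a Poisson variable of mean $\lambda$, and let $G_L$ be a sum of $L$ independent exponential variables of mean one. Put
\begin{equation}\label{eq:g}
g_L(\lambda)=\E(\Poi(\lambda)-L)^+=\E(\lambda-G_L)^+ .
\end{equation}
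The two expressions agree because both vanish at $0$ and have derivative $\Pr(G_L\le\lambda)$. In particular, $g_L$ is convex and $\lambda-g_L(\lambda)$ is increasing.

\begin{definition}
The \emph{sphere-packing bound} and the \emph{Poisson bound} are
\[
\Esp(n,M,L)=\frac1M\sum_y\int_0^\infty(\lambda(y,v)-L)^+dv,\qquad
\EP(n,M,L)=\frac1M\sum_y\int_0^\infty g_L(\lambda(y,v))\,dv .
\]
\end{definition}
Jensen's inequality gives $\Esp\le\calE^*$. Note that $\Esp$ depends on $M$ and $L$ only through $M/L$.

Finally, let
\[
E_0(s)=-\log\sum_{y\in\calY}\Big(\tfrac12W(y|0)^{\frac1{1+s}}+\tfrac12W(y|1)^{\frac1{1+s}}\Big)^{1+s},\qquad R_s=E_0'(s).
\]
For our channels $E_0$ is increasing and strictly concave, with $E_0'(0)=C$ \cite[Theorem 5.6.3]{Gallager68}. It is also bounded, by $-\log W(b|1)$. Hence every $\rho\in(0,C)$ equals $R_s$ for exactly one $s>0$. The condition $R_L<\rho<R_1$ is the same as $1<s<L$.

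\section{Converse and Direct Results for the Optimal Error Probability}\label{sec:main}

\begin{theorem}\label{th:main}
Let $W$ be a nonsingular binary-input symmetric channel with a finite output alphabet.

(i) Converse part: Let $1\le L_n\le M_n$ be integers such that $\frac1n\log(M_n/L_n)\to R_s$, where $s>0$. Suppose that either (a) $1<s<L_n$ for all $n$, or (b) $L_n\to\infty$. Then
\[
\calE^*(n,M_n,L_n)\ge(1-o(1))\,\EP(n,M_n,L_n).
\]

(ii) Direct part: For all $n,M,L$, independent uniform codewords have an average error probability of at most $\EP(n,M,L)$, with $\zeta=0$. In particular, $\calE^*\le\EP$.
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:main}(i), $\calE^*/\Esp\to1$ if and only if $L_n\to\infty$. If $L_n=L$ with $1<s<L$, and two of the finite nonzero numbers $\log\frac{W(y|0)}{W(y|1)}$ have an irrational ratio, then
\[
\lim_{n\to\infty}\frac{\calE^*}{\Esp}=\frac{L^s\,\Gamma(L-s)}{\Gamma(L)} .
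\]
\end{corollary}

For instance, the limit equals $9/2$ when $L=3$ and $s=2$.

\begin{example}
Consider the BSC with crossover probability $p\in(0,\frac12)$. Put $\pi_t=p^t(1-p)^{n-t}$ for $0\le t\le n$, and $\pi_{n+1}=0$. Under the assumptions of Theorem \ref{th:main}(i),
\[
\calE^*=(1+o(1))\,\frac{2^n}{M_n}\sum_{t=0}^n(\pi_t-\pi_{t+1})\,g_{L_n}\Big(\frac{M_n}{2^n}\sum_{i\le t}\binom ni\Big).
\]
For $p=0.01$ we have $R_1\approx0.559$, $R_2\approx0.325$ and $R_3\approx0.204$ bits. So at rate $1/2$ bit the formula holds for every list size $L\ge2$.
\end{example}

\subsection{A Change of Measure}\label{sec:tilt}
In this subsection we work under the assumptions of Theorem \ref{th:main}(i). The letter $B$ denotes positive constants that do not depend on $n$ and may change from line to line.

For large $n$, define $s_n$ by $nR_{s_n}=\log(M_n/L_n)$, and put $\gamma_n=1+s_n$. Then $s_n\to s$. Define
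\[
\alpha(y)=\tfrac12\sum_xW(y|x)^{1/\gamma_n},\quad
Q(y)=e^{E_0(s_n)}\alpha(y)^{\gamma_n},\quad
\imath(x,y)=\log\frac{W(y|x)^{1/\gamma_n}}{\alpha(y)},\quad
V(y|x)=Q(y)e^{\imath(x,y)} .
\]
The \emph{score} $\imath$ may equal $-\infty$, and it is extended additively to sequences. We have $W=e^{-E_0(s_n)}Qe^{\gamma_n\imath}$ and $Q(y)=Q(\bar y)$. By symmetry, $V(\cdot|x)$ gives each set $\{y,\bar y\}$ the same mass as $Q$ does, so it is a probability distribution. Differentiating $E_0$ shows that $\imath$ has mean $R_{s_n}$ under $V(\cdot|x)$.

Let $Y\sim Q^n$ and $A=A(Y)$. For $u\in\mathbb R$ and given codewords, put
\[
t(u)=\log(M_n/L_n)-\tfrac12\log n+u,\qquad N(u)=|\{m:\imath(x_m,Y)>t(u)\}| .
\]
The normalized conditional mean of $N(u)$ does not depend on the code:
\begin{equation}\label{eq:Lambda}
\Lambda(u):=\frac{\E[N(u)|A]}{L_n}=\sqrt n\,e^{-u}\,\E_V\big[e^{t(u)-\imath}\,1\{\imath>t(u)\}\,\big|\,A\big].
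\end{equation}
Here $\E_V$ refers to the score of any fixed word sent over $V^n$. Let $\Xi_n=e^{-nE_0(s_n)}(M_n/L_n)^{s_n}n^{-\gamma_n/2}$, and substitute $v=e^{-nE_0(s_n)}Q^n(y)e^{\gamma_nt(u)}$ in the integrals of Section \ref{sec:def}. For an optimal code this gives
\begin{align}
\calE^*&=\Xi_n\int\gamma_ne^{\gamma_nu}\,\E\big(N(u)/L_n-1\big)^+du,\label{eq:star}\\
\Esp&=\Xi_n\int\gamma_ne^{\gamma_nu}\,\E\big(\Lambda(u)-1\big)^+du,\label{eq:sp}\\
\EP&=\Xi_n\int\gamma_ne^{\gamma_nu}\,\E\big(\Lambda(u)-G_{L_n}/L_n\big)^+du,\label{eq:P}
\end{align}
where $G_{L_n}$ is independent of $A$.

Call a pattern \emph{regular} if each set $\{y,\bar y\}$ occurs in it at least half the expected number of times. The irregular patterns have exponentially small probability.

\begin{lemma}\label{lm:est}
(a) If $A$ is regular, then $\Lambda(u)\le Be^{-u}$ for all $u$.

(b) For all $u$, $\liminf_n\E\Lambda(u)\ge e^{-u}/B$.

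(c) The irregular patterns contribute $o(1)$ to the integrals in (\ref{eq:sp}) and (\ref{eq:P}). Given any regular pattern, both integrands are at most $Be^{-|u|/B}$.

(d) For large $n$, $\Xi_n/B\le\Esp\le\EP\le B\,\Xi_n$.
\end{lemma}

\begin{proof}
Put $\beta_n=\imath(0,b)-\imath(1,b)$, which converges to a positive limit $\beta$. Under $V$ and given $A$, the positions of type $\{b,\bar b\}$ contribute to the score a constant minus $\beta_n$ times a binomial variable with parameter $1/(1+e^{\beta_n})$. This contribution is independent of the other positions. For regular $A$, all probabilities of this binomial variable are at most $B/\sqrt n$. Summing a geometric series in (\ref{eq:Lambda}) gives (a).

Without conditioning, the score under $V$ is a sum of $n$ bounded i.i.d.\ terms with variance bounded away from zero, and its mean is $\log(M_n/L_n)$. By the Berry--Esseen theorem, for a large enough constant $w$, it lies in $(t(u),t(u)+w]$ with probability at least $1/(B\sqrt n)$ once $n$ is large. This gives (b).

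Fix $k$ with $s<k<\lfloor s\rfloor+1$. Under either assumption, $\E(L_n/G_{L_n})^k=L_n^k\,\Gamma(L_n-k)/\Gamma(L_n)$ is bounded for large $n$. Since $(x-g)^+\le x(x/g)^k$, we get
\[
(x-1)^+\le\E(x-G_{L_n}/L_n)^+\le\min\{x,Bx^{k+1}\},\qquad x\ge0 .
\]
With (a), this bounds the integrands for regular patterns. For the other patterns, $\Lambda(u)\le\sqrt ne^{-u}$, so the conditional integrals are $O(n^{\gamma_n/2})$. This proves (c) and the upper bounds in (d). The lower bound in (d) follows from (b), Jensen's inequality and Fatou's lemma.
\end{proof}

\subsection{Proof of the Converse Part of Theorem \ref{th:main}}
The proof rests on a theorem about point processes on $\mathbb Z\times\{0,1\}^{\mathbb N}$, where multiple points are allowed. We call $d$ the \emph{depth} of the point $(d,\omega)$, and we write $N_d$ for the number of points of depth at most $d$. The \emph{$k$-th flip} acts on all points simultaneously. It replaces $d$ by $d+1-2\omega(k)$ and complements the bit $\omega(k)$. For the BSC, a point represents a codeword, its depth is the centered distance to the output, and its bits are the errors at randomly sampled positions.

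\begin{theorem}\label{th:pp}
Let $0<\delta<\frac12$ and $\tau=(1-\delta)/\delta$, and let $\mu$ be the Bernoulli law with $\mu(1)=\delta$. Let $L\ge1$ be an integer, and let $\Pi$ be a point process with the following properties.
\begin{itemize}
\item[(P1)] Its law is invariant under every flip and every finite permutation of the bit positions.
\item[(P2)] For every $d$, its mean measure on $\{d\}\times\{0,1\}^{\mathbb N}$ is at most $B\tau^d\mu^{\mathbb N}$.
\item[(P3)] For some $\gamma>2$, $\E(N_{-a}-L)^+\le B\tau^{-\gamma a}$ for all integers $a\ge1$.
\end{itemize}
Then $\E(N_0-L)^+\ge g_L(\E N_0)$.
\end{theorem}

Theorem \ref{th:pp} is proved in Section \ref{sec:pp}. We now deduce the converse from it.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Suppose first that $L_n\to\infty$. Since $\E|G_L/L-1|\le L^{-1/2}$, Lemma \ref{lm:est}(c) and dominated convergence give $\EP-\Esp=o(\Xi_n)$. By Lemma \ref{lm:est}(d), $\calE^*\ge\Esp=(1-o(1))\EP$.

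By passing to subsequences, it remains to treat a constant list size $L$ with $1<s<L$. Take an optimal code for each $n$, and put
\[
J(A)=\int\gamma_ne^{\gamma_nu}\,\E[(N(u)-L)^+|A]\,du,\qquad
\Delta(u,A)=\Big(g_L(L\Lambda(u))-\E[(N(u)-L)^+|A]\Big)^+ .
\]
We claim that $\Delta(u,A_n)\to0$ for every fixed $u$ and every sequence of regular patterns $A_n$ along which $J(A_n)$ is bounded.

The claim implies the theorem. Indeed, the direct part and Lemma \ref{lm:est}(d) show that $\E J(A)=L\calE^*/\Xi_n$ is bounded. By the claim and Markov's inequality, $\Delta(u,A)\to0$ in probability for each $u$. Since $\Delta\le g_L(L\Lambda)$, Lemma \ref{lm:est}(c) and dominated convergence give $\int\gamma_ne^{\gamma_nu}\E\Delta(u,A)\,du\to0$. By (\ref{eq:star}) and (\ref{eq:P}), $\EP-\calE^*\le o(\Xi_n)=o(\EP)$.

To prove the claim, we may pass to a subsequence. Condition on $A=A_n$, so that $Y$ is uniform over the outputs with this pattern. Let $i_1,i_2,\dots$ be independent uniform positions of type $\{b,\bar b\}$. Each message $m$ of finite score defines a point
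\[
d_m=\Big\lfloor\frac{t(u)-\imath(x_m,Y)}{\beta_n}\Big\rfloor+1,\qquad
\omega_m(k)=1\{\imath(x_{m,i_k},Y_{i_k})=\imath(1,b)\}.
\]
The resulting process $\Pi_n$ has exactly $N(u-d\beta_n)$ points of depth at most $d$. By Lemma \ref{lm:est}(a), this number has mean at most $Be^{d\beta_n}$, where $B$ may now depend on $u$. The sets $\{d\}\times\{0,1\}^{\mathbb N}$ are compact and open, and the bound tends to zero as $d\to-\infty$. So along a subsequence, $\Pi_n$ converges in law to a process $\Pi$, and $N(u-d\beta_n)$ converges in law to $N_d$ for every $d$. We verify the assumptions of Theorem \ref{th:pp} with $\tau=e^\beta$.

For fixed $K$, the positions $i_1,\dots,i_K$ are distinct with probability tending to one. On this event, and for $k\le K$, replacing $Y_{i_k}$ by $\bar Y_{i_k}$ acts on the depths and the first $K$ bits as the $k$-th flip. It also preserves the law of $Y$. The $i_k$ are exchangeable, so (P1) holds.

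Next, given distinct $i_1,\dots,i_K$, insert in (\ref{eq:Lambda}) the indicator that the first $K$ bits take prescribed values. Under $V$, these bits are i.i.d.\ with parameter $1/(1+e^{\beta_n})\to\delta$, and they are independent of the remaining positions. Applying the proof of Lemma \ref{lm:est}(a) to the remaining positions gives (P2) on cylinder sets, with a constant that does not depend on $K$. This implies (P2).

Finally, $N(\cdot)$ is nonincreasing, so $e^{\gamma_nu'}\E[(N(u')-L)^+|A_n]\le J(A_n)$ for every $u'$. Taking $u'=u+a\beta_n$ and using Fatou's lemma gives (P3) with $\gamma=1+s>2$.

We may assume that $\E[N(u)|A_n]$ converges to some $\lambda$. Then $\E N_0\le\lambda$, and Theorem \ref{th:pp} gives
\[
\lim_n\E[\min\{N(u),L\}|A_n]=\E\min\{N_0,L\}\le\E N_0-g_L(\E N_0)\le\lambda-g_L(\lambda).
\]
Since $(N-L)^+=N-\min\{N,L\}$, the claim follows.
\end{proof}

\subsection{Proof of the Direct Part of Theorem \ref{th:main}}
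We use a standard Poisson comparison in the style of Le Cam \cite{LeCam60}. Its first part will be needed in Section \ref{sec:pp}.

\begin{lemma}\label{lm:poi}
Let $Z$ be the sum of countably many independent nonnegative integer variables $Z_i$ with means $m_i$, and suppose that $\lambda=\sum_im_i<\infty$. Then $\E(Z-L)^+\ge g_L(\lambda)-\frac12\sum_im_i^2$. If all $Z_i$ take values in $\{0,1\}$, then $\E(Z-L)^+\le g_L(\lambda)$.
\end{lemma}

\begin{proof}
Let $\Psi(a)=\min\{a,L\}$. For an integer $a\ge0$, put $D=\Psi(a+1)-\Psi(a)\in\{0,1\}$. By concavity, $\E\Psi(a+Z_i)\le\Psi(a)+m_iD$, with equality if $Z_i\in\{0,1\}$. By concavity and monotonicity,
\[
\Psi(a)+(1-e^{-m_i})D\le\E\Psi(a+\Poi(m_i))\le\Psi(a)+m_iD .
\]
Replace the $Z_i$ by independent Poisson variables one at a time, and use $m-(1-e^{-m})\le m^2/2$. An infinite sum is handled by monotone convergence.
\end{proof}

For independent uniform codewords, the count in (\ref{eq:exact}) is binomial with mean $\lambda(y,v)$. The second part of Lemma \ref{lm:poi} therefore proves Theorem \ref{th:main}(ii).

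\subsection{Proof of Corollary \ref{cor}}
By Theorem \ref{th:main}, we may replace $\calE^*$ by $\EP$. We have already seen that $\EP/\Esp\to1$ when $L_n\to\infty$.

Suppose that $L_n=L$ along a subsequence. By Lemma \ref{lm:est}, with probability bounded away from zero, $\Lambda(u)\in[1/B,B]$ for all $u\in[0,1]$. The function $g_L(\lambda)-(\lambda-L)^+$ is continuous, and by (\ref{eq:g}) it is positive on $(0,\infty)$. Hence $\EP-\Esp\ge\Xi_n/B$ along the subsequence. This proves the first assertion.

For the second, put $\kappa(u)=e^u\Lambda(u)$, and let $A$ be regular. Consecutive probabilities of the binomial variable in the proof of Lemma \ref{lm:est} differ by $O(1/n)$. So (\ref{eq:Lambda}) gives $\kappa(u+\beta_n)-\kappa(u)=O(n^{-1/2})$, uniformly in $u$ and $A$. By assumption, this holds for two choices of $b$ whose spacings $\beta_n,\beta_n'$ have a fixed irrational ratio. Their integer combinations are dense and $\Lambda$ is monotone. Therefore $\kappa(u)-\kappa(0)\to0$ for each $u$, uniformly over regular patterns.

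By dominated convergence, we may thus replace $\Lambda(u)$ by $\kappa(0)e^{-u}$ on the regular patterns in (\ref{eq:sp}) and (\ref{eq:P}). Since
\[
\int(1+s)e^{(1+s)u}(\kappa e^{-u}-x)^+du=\kappa^{1+s}x^{-s}/s,
\]
the ratio $\EP/\Esp$ tends to $\E(L/G_L)^s=L^s\Gamma(L-s)/\Gamma(L)$. \qed

\section{Flip-Invariant Point Processes}\label{sec:pp}
In this section we prove Theorem \ref{th:pp}. We attach a correlation coefficient to each pair of points. We show that it is nonnegative, that positive correlation is an equivalence relation, and finally that the coefficient equals $0$ or $1$.

\subsection{The Random Walk of the Depths}
By (P2), all $N_d$ are finite. Enumerate the points by increasing depth, breaking ties uniformly at random. Let $d_j$ be the depth of point $j$, and let $z^k=(\omega_j(k))_j$ be the $k$-th \emph{column} of bits. By (P1), the columns are exchangeable jointly with the depths. By de Finetti's theorem, they have a limiting empirical law $T$, and they are i.i.d.\ with law $T$ given the \emph{state} $((d_j),T)$.

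We write $\langle\cdot\rangle$ for the expectation over one column $z\sim T$, and $\|\cdot\|$ for the corresponding $L^2$ norm. By (P2) and the law of large numbers, $\langle z_j\rangle=\delta$ for all $j$, almost surely. Put
\[
\chi_j=z_j-\delta,\qquad c_{jl}=\frac{\langle\chi_j\chi_l\rangle}{\delta(1-\delta)} .
\]
Then $\langle\chi_l|z_j\rangle=c_{jl}\chi_j$. If $c_{jl}=c$, the pair $(z_j,z_l)$ has the law
\[
T_c(00)=(1-\delta)^2+c\delta(1-\delta),\quad T_c(11)=\delta^2+c\delta(1-\delta),\quad T_c(01)=T_c(10)=(1-c)\delta(1-\delta).
\]

After the first $K$ flips, which we call \emph{time $K$}, the depths are $d_j^K=d_j+\sum_{k\le K}(1-2z_j^k)$. The first $K$ columns are replaced by their complements $\bar z^k$, and $T$ is unchanged. So for every nonnegative functional $\Phi$ that does not depend on the enumeration, (P1) gives
\begin{equation}\label{eq:rev}
\E\,\Phi\big((d_j),T,z^1,\dots,z^K\big)=\E\,\Phi\big((d_j^K),T,\bar z^1,\dots,\bar z^K\big).
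\end{equation}
In particular, the state is stationary, up to enumeration. Given the state, each depth performs a random walk $d_j+X_K$, whose steps are $+1$ with probability $1-\delta$ and $-1$ with probability $\delta$.

The next lemma is the only place where (P3) is used.

\begin{lemma}\label{lm:mom}
There are $q>2$ and $\vartheta\in(0,\frac12)$ with the following property. Let $\varphi(d)=\tau^{-\vartheta d/2}$ for $d\le0$ and $\varphi(d)=\delta^{2d}$ for $d\ge0$. Then $U=\sum_j\varphi(d_j)$ satisfies $\E U^q<\infty$.
\end{lemma}

\begin{proof}
The walk $X$ reaches $a\ge1$ in mean time $a/(1-2\delta)$. With probability at least $\frac12$, it does so within twice that time. Hence $\Pr(X_K=a)\ge(1-2\delta)/(4a)$ for some $K$. Reflecting the paths gives
\[
\Pr(X_K=-a)=\tau^{-a}\Pr(X_K=a)\ge v_a:=\frac{(1-2\delta)\tau^{-a}}{4a}.
\]
Given the state, the expected number of points of depth at most $-a$ at time $K$ is thus at least $v_aN_0$. Stationarity, Jensen's inequality and (P3) yield
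\[
\Pr\big(N_0\ge(L+1)/v_a\big)\le\E(v_aN_0-L)^+\le B\tau^{-\gamma a}.
\]
So $N_0$ has finite moments of all orders below $\gamma$.

Take $2<q<q'<\gamma$, and define $\vartheta$ by $1/q=\vartheta+(1-\vartheta)/q'$. For $d\le0$, H\"older's inequality gives
\[
(\E N_d^q)^{1/q}\le(\E N_d)^{\vartheta}(\E N_0^{q'})^{(1-\vartheta)/q'}\le B\tau^{\vartheta d}.
\]
Given the state, the expected number of points of depth at most $d$ at time $1$ is at least $\delta N_{d+1}$. Hence $\delta^q\,\E N_{d+1}^q\le\E N_d^q$, and so $(\E N_d^q)^{1/q}\le B\delta^{-d}$ for $d\ge0$. Now apply Minkowski's inequality to $U\le\sum_d\varphi(d)N_d$.
\end{proof}

\subsection{Positivity of the Correlations}
Define measures on the range of the correlation coefficient by
\[
\nu_{d,d'}(I)=\E\,|\{(j,l):d_j=d,\ d_l=d',\ c_{jl}\in I\}|,
\]
where $j=l$ is allowed. They are finite by Lemma \ref{lm:mom}. Let $\nu=\nu_{0,0}+\nu_{0,1}$. For $c\in[0,1]$ put $\sigma(c)=(T_c(00)/T_c(11))^{1/2}$. This function decreases strictly from $\sigma(0)=\tau$ to $\sigma(1)=\sqrt\tau$.

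\begin{lemma}\label{lm:pair}
Almost surely, $c_{jl}\ge0$ for all $j,l$. Moreover,
\begin{equation}\label{eq:pair}
\nu_{d,d'}(dc)\le\sigma(c)^{d+d'}\nu(dc)\qquad\text{for all }d,d'.
\end{equation}
\end{lemma}

\begin{proof}
A flip multiplies the weight $w_j=\tau^{-d_j}$ by $\tau^{2z_j-1}=1+(\tau-\tau^{-1})\chi_j$. It therefore multiplies $w_jw_l$ by a factor of mean $1+(\tau-\tau^{-1})^2\langle\chi_j\chi_l\rangle$. Fix $\eta\in(0,1)$ and $D$, and call a pair bad if this mean is at most $1-\eta$. Let $P$ be the probability that some bad pair has both depths in $[-D,D]$.

By stationarity, $P$ is also the probability of this event at time $K$. In that event, the pair has weight product at least $\tau^{-2D}$ at time $K$, and its initial depths lie in $[-D-K,D+K]$. Sum the products at time $K$ over all bad pairs with such initial depths, and take the square root. Jensen's inequality, given the state, and (P2) yield
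\[
\tau^{-D}P\le(1-\eta)^{K/2}\,\E\sum_{j:|d_j|\le D+K}w_j\le B(1-\eta)^{K/2}(2D+2K+1).
\]
Letting $K\to\infty$ gives $P=0$. This proves the first assertion.

Equation (\ref{eq:rev}) with $K=1$ gives
\[
T_c(00)\,\nu_{d,d'}(dc)=T_c(11)\,\nu_{d+1,d'+1}(dc),\qquad
T_c(01)\,\nu_{d,d'}(dc)=T_c(10)\,\nu_{d+1,d'-1}(dc).
\]
On $[0,1)$, the measure $\sigma^{-d-d'}\nu_{d,d'}$ therefore depends only on the parity of $d+d'$, and (\ref{eq:pair}) follows there. At $c=1$, the first identity gives $\nu_{d,d}(\{1\})=\tau^d\nu_{0,0}(\{1\})$. The relation $c_{jl}=1$ is an equivalence relation. The Cauchy--Schwarz inequality over its classes gives $\nu_{d,d'}(\{1\})^2\le\nu_{d,d}(\{1\})\,\nu_{d',d'}(\{1\})$, which proves (\ref{eq:pair}) at $c=1$.
\end{proof}

We next repeat the argument conditionally on the bits of one point.

\begin{lemma}\label{lm:cond}
The following statements hold almost surely.

(a) $\Cov_T(z_i,z_l\,|\,z_j=e)\ge0$ for all $i,j,l$ and $e\in\{0,1\}$.

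(b) The relation $c_{jl}>0$ is an equivalence relation.

(c) If the points of a finite set $I$ are pairwise uncorrelated, then $(z_j)_{j\in I}$ are independent under $T$.
\end{lemma}

\begin{proof}
For $c_{jl}<1$ put $w_{jl}=\tau^{d_j}\sigma(c_{jl})^{-d_j-d_l}$. A flip multiplies this weight by
\[
\psi_{jl}=\tau^{1-2z_j}\,\sigma(c_{jl})^{2z_j+2z_l-2}.
\]
With $c=c_{jl}$, we have
\[
\langle\psi_{jl}|z_j=0\rangle=\tau\,\frac{T_c(11)+T_c(01)}{1-\delta}=1,\qquad
\langle\psi_{jl}|z_j=1\rangle=\frac{T_c(10)+T_c(00)}{\tau\delta}=1 .
\]
We claim that for all $e\in\{0,1\}$ and all points $j,l_1,\dots,l_m$ with $c_{jl_i}<1$,
\begin{equation}\label{eq:cond}
\Big\langle\prod_{i=1}^m\psi_{jl_i}\,\Big|\,z_j=e\Big\rangle\ge1 .
\end{equation}

Fix $e,m,d,D$ and $\eta\in(0,1)$. Call $j$ bad if it has depth $d$ and there are such points $l_1,\dots,l_m$, with depths in $[-D,D]$, for which the left side of (\ref{eq:cond}) is at most $1-\eta$. In that case each $w_{jl_i}$ is at least a constant $w_0=w_0(d,D)>0$. Let $P$ be the expected number of bad points, and let $d^*=d-K(1-2e)$.

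Apply (\ref{eq:rev}) to the number of bad points whose first $K$ bits all equal $1-e$. This gives
\[
\mu(1-e)^KP=\E\,|\{j:d_j=d^*,\ z_j^1=\dots=z_j^K=e,\ j\text{ is bad at time }K\}| .
\]
Condition on the state and on $z_j^1=\dots=z_j^K=e$. Consider the tuples with initial depths in $[-D-K,D+K]$ for which the left side of (\ref{eq:cond}) is at most $1-\eta$. The sum of $\prod_iw_{jl_i}$ over these tuples, taken at time $K$, has conditional mean at most $(1-\eta)^K\Sigma_j^m$, where
\[
\Sigma_j=\sum_{l:\,c_{jl}<1,\ |d_l|\le D+K}w_{jl}.
\]
If $j$ is bad at time $K$, the same sum is at least $w_0^m$. Taking $m$-th roots, we see that the conditional probability of this event is at most $(1-\eta)^{K/m}\Sigma_j/w_0$. By (\ref{eq:pair}),
\[
\mu(1-e)^KP\le\mu(e)^K\,w_0^{-1}(1-\eta)^{K/m}\,\tau^{d^*}(2D+2K+1)\,\nu([0,1]).
\]
Now $(\mu(e)/\mu(1-e))^K\tau^{d^*}=\tau^d$. Letting $K\to\infty$ gives $P=0$, which proves (\ref{eq:cond}).

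(a) If $c_{ji}=1$ or $c_{jl}=1$, the covariance is zero. Otherwise, given $z_j$, the variables $\psi_{ji}$ and $\psi_{jl}$ have mean one and are strictly increasing affine functions of $z_i$ and $z_l$. So (a) is (\ref{eq:cond}) with $m=2$.

(b) By (a), $\langle\chi_i\chi_l|z_j\rangle\ge c_{ij}c_{jl}\chi_j^2$. Hence $c_{il}\ge c_{ij}c_{jl}$.

(c) By induction, we may assume that $|I|\ge3$ and that every proper subset of $I$ has independent bits. Fix $j\in I$, and let $\chi'=\prod_{l\in I\setminus\{j\}}\chi_l$. Here $\psi_{jl}=1+(\tau-\tau^{-1})\chi_l$. When the product in (\ref{eq:cond}) over $I\setminus\{j\}$ is expanded, only the constant term and the term in $\chi'$ can have a nonzero conditional mean. Thus $\langle\chi'|z_j=e\rangle\ge0$ for both values of $e$. Since $\langle\chi'\rangle=0$, both conditional means vanish, and $\langle\chi_j\chi'\rangle=0$. So every nonempty product of the $\chi_l$, $l\in I$, has mean zero, which is independence.
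\end{proof}

\subsection{Exclusion of Intermediate Correlations}
From now on, $\calC$ ranges over the classes of the relation in Lemma \ref{lm:cond}(b). They depend only on $T$, so flips do not change them. For $K\ge0$, define the weights
\[
p_K(d)=\E\,\varphi(d+X_K),\qquad p_j=p_K(d_j),\qquad p_\calC=\sum_{j\in\calC}p_j ,
\]
where the dependence on $K$ is suppressed. We first note that no class keeps a substantial weight as $K$ grows. By (\ref{eq:pair}),
\begin{equation}\label{eq:small}
\E\sum_\calC p_\calC^2\le\int_{(0,1]}\Big(\sum_d\sigma^dp_K(d)\Big)^2d\nu
=\int_{(0,1]}\Big(\frac{1-\delta}{\sigma}+\delta\sigma\Big)^{2K}\Big(\sum_d\sigma^d\varphi(d)\Big)^2d\nu\ \longrightarrow\ 0 .
\end{equation}
The limit follows by dominated convergence. Indeed, the last sum is bounded for $\sigma\in[\sqrt\tau,\tau]$, and $(1-\delta)/\sigma+\delta\sigma<1$ for $1<\sigma<\tau$.

The next proof shows that pairs of intermediate correlation would prevent the class weights from decaying in this way.

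\begin{lemma}\label{lm:01}
Almost surely, $c_{jl}\in\{0,1\}$ for all $j,l$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. The constants $B$ below may depend on $\eta$, but not on $K$ or on the state. Let $(X_K,X_K')$ be a pair of walks whose steps $(1-2z,1-2z')$ are driven by $(z,z')\sim T_c$. Put
\[
F_K(d,d';c)=1\{0<c\le1-\eta\}\,\E\big[\varphi(d+X_K)\varphi(d'+X_K')\big],
\]
\[
F_{jl}=F_K(d_j,d_l;c_{jl}),\qquad f_j=\sum_lF_{jl},\qquad f_\calC=\sum_{j\in\calC}f_j .
\]
The matrix $F$ is symmetric and vanishes between different classes. By stationarity, $m_0=\E\sum_jf_j$ does not depend on $K$, and $m_0\le\E U^2<\infty$. Since $\varphi>0$ and $\eta$ is arbitrary, it suffices to prove that $m_0=0$.

For $K\ge1$, let $p_j',F_{jl}',f_j',f_\calC'$ be the same quantities with $K-1$ in place of $K$, evaluated after one flip with column $z$. Their means under $\langle\cdot\rangle$ are $p_j,F_{jl},f_j,f_\calC$. The ratios $\varphi(d+1)/\varphi(d)$ lie in a compact subinterval of $(0,1)$. This property passes, with the same interval, to $p_K$ and to each depth argument of a nonzero $F_K$. In particular, each primed quantity is within a factor $B$ of the unprimed one.

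\emph{Step 1: the fluctuations of $f_j/p_j$ are summable in $K$.}
Put
\[
\varepsilon_j=f_j'-f_j\,\frac{p_j'}{p_j},\qquad D_K=\E\sum_{j:f_j>0}\frac{\|\varepsilon_j\|^2}{f_j}.
\]
Let $h(x,y)=x\log(x/y)-x+y\ge0$, and let $H_K=\E\sum_jh(f_j,p_j)$. For $K=0$ we have $f_j\le Up_j$. So $H_0\le\E[U^2\log^+U+U]$, which is finite by Lemma \ref{lm:mom}. By stationarity,
\[
H_{K-1}=\E\sum_j\langle h(f_j',p_j')\rangle=H_K+\E\sum_{j:f_j>0}f_j\Big\langle h\Big(\frac{f_j'}{f_j},\frac{p_j'}{p_j}\Big)\Big\rangle .
\]
Since $h(x,y)\ge(x-y)^2/(2\max\{x,y\})$, the last term is at least $D_K/B$. Hence
\begin{equation}\label{eq:sum}
H_K\le H_0\quad\text{for all }K,\qquad\sum_{K\ge1}D_K<\infty .
\end{equation}

\emph{Step 2: these fluctuations control those of $f_\calC$.}
Put $\xi_j=\sum_lF_{jl}(\chi_l-c_{jl}\chi_j)$, which has conditional mean zero given $z_j$. Given $z_j=e$, the quantity $p_j'$ is constant, and $F_{jl}'$ is an affine function of $z_l$ with slope
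\[
F_{K-1}(d_j+1-2e,d_l-1;c_{jl})-F_{K-1}(d_j+1-2e,d_l+1;c_{jl})\ge F_{jl}/B .
\]
All conditional covariances are nonnegative by Lemma \ref{lm:cond}(a). So lowering the slopes to $F_{jl}/B$ can only lower the conditional variance:
\[
\langle\varepsilon_j^2|z_j\rangle\ge\mathrm{Var}_T(f_j'|z_j)\ge B^{-2}\sum_{i,l}F_{ji}F_{jl}\,\Cov_T(z_i,z_l|z_j)=B^{-2}\langle\xi_j^2|z_j\rangle .
\]
Thus $\|\xi_j\|\le B\|\varepsilon_j\|$.

Because $F$ is symmetric and vanishes between classes,
\[
\sum_{j\in\calC}\xi_j=\sum_{j\in\calC}\tilde f_j\chi_j,\qquad\text{where }\ \tilde f_j=\sum_lF_{jl}(1-c_{jl})\ge\eta f_j .
\]
On the other hand, $p_j'/p_j=1+a_j\chi_j$ with $|a_j|\le B$, and so
\[
f_\calC'-f_\calC=\sum_{j\in\calC}\varepsilon_j+\sum_{j\in\calC}a_jf_j\chi_j .
\]
We have $|a_jf_j|\le B\tilde f_j$, and $\langle\chi_j\chi_l\rangle\ge0$ by Lemma \ref{lm:pair}. Hence the last sum has norm at most $B\|\sum_{j\in\calC}\xi_j\|$. Altogether, $\|f_\calC'-f_\calC\|\le B\sum_{j\in\calC}\|\varepsilon_j\|$. The Cauchy--Schwarz inequality now gives
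\begin{equation}\label{eq:class}
\E\sum_{\calC:f_\calC>0}\frac{\|f_\calC'-f_\calC\|^2}{f_\calC}\le BD_K .
\end{equation}

\emph{Step 3: conclusion.}
For $\theta>0$, let $\Psi_\theta(x)=\theta x/(\theta+x)$ and $m_K(\theta)=\E\sum_\calC\Psi_\theta(f_\calC)$. The tangent to $\Psi_\theta$ at $x>0$ exceeds $\Psi_\theta$ at $x'\ge0$ by
\[
\frac{\theta^2(x'-x)^2}{(\theta+x)^2(\theta+x')}\le\frac{(x'-x)^2}{x}.
\]
By stationarity and (\ref{eq:class}),
\begin{equation}\label{eq:incr}
m_K(\theta)\le m_{K-1}(\theta)+BD_K,
\end{equation}
where $B$ does not depend on $\theta$.

We next show that $m_K(\theta)\to m_0$ as $K\to\infty$. Let $\Theta>\exp(2)$. If $f_\calC\le\Theta p_\calC$, then $f_\calC-\Psi_\theta(f_\calC)\le\Theta^2p_\calC^2/\theta$. Otherwise, the log-sum inequality gives
\[
(\log\Theta-1)f_\calC\le h(f_\calC,p_\calC)\le\sum_{j\in\calC}h(f_j,p_j).
\]
Using (\ref{eq:sum}), we obtain
\[
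0\le m_0-m_K(\theta)\le\frac{\Theta^2}{\theta}\,\E\sum_\calC p_\calC^2+\frac{H_0}{\log\Theta-1}.
\]
Let $K\to\infty$, using (\ref{eq:small}), and then let $\Theta\to\infty$. This proves the convergence.

Summing (\ref{eq:incr}) now gives $m_0\le m_K(\theta)+B\sum_{k>K}D_k$ for all $K$ and $\theta$. For fixed $K$, $m_K(\theta)\to0$ as $\theta\to0$, by dominated convergence. Finally, let $K\to\infty$ and use (\ref{eq:sum}) to get $m_0=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:pp}}
By Lemma \ref{lm:01}, the points of one class have identical bits. By Lemma \ref{lm:cond}(c), different classes have independent bits under $T$. Let $Z_\calC$ be the number of points of $\calC$ that have depth at most $0$ at time $K$. Given the state, these numbers are independent. Their conditional means $m_\calC$ satisfy $m_\calC\le p_\calC$, because $\varphi(d)\ge1$ for $d\le0$.

By stationarity, $\sum_\calC Z_\calC$ has the law of $N_0$. Apply Lemma \ref{lm:poi} given the state, and then Jensen's inequality to $g_L$:
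\[
\E(N_0-L)^+\ge\E\,g_L\Big(\sum_\calC m_\calC\Big)-\frac12\,\E\sum_\calC p_\calC^2\ge g_L(\E N_0)-\frac12\,\E\sum_\calC p_\calC^2 .
\]
By (\ref{eq:small}), the last term vanishes as $K\to\infty$. \qed

\section{Summary and Discussion}\label{sec:disc}
The coding theorem of \cite{SB} identifies the feasible ratios. For nonsingular binary-input symmetric channels with finitely many outputs, Theorem \ref{th:main} gives the smallest attainable sum of the two error probabilities up to a factor $1+o(1)$. It applies for a fixed list size $L$ when $R_L<\rho<R_1$, and for growing lists when $0<\rho<C$. In the first range, the list size affects the constant even when the ratio is held fixed, and random codes have the best possible constant.

The assumption $\rho<R_1$ enters only through (P3). Below the critical rate, optimality of the code forces the limiting number of likely codewords to have a finite moment of order greater than two. For $\rho\ge R_1$ the same argument gives only moments of order less than two, and we cannot show that the measures $\nu_{d,d'}$ are finite. If Theorem \ref{th:pp} holds for every $\gamma>1$, then Theorem \ref{th:main} extends to all $\rho\in(R_L,C)$, including ordinary decoding. We have not proved this. The binary input is used in Lemmas \ref{lm:pair}--\ref{lm:01}, and larger input alphabets and asymmetric channels also remain open.

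\begin{thebibliography}{99}
\bibitem{Elias57} P. Elias, ``List decoding for noisy channels,'' MIT Research Laboratory of Electronics, Tech. Rep. 335, 1957.
\bibitem{Wozencraft58} J. M. Wozencraft, ``List decoding,'' MIT Research Laboratory of Electronics, Quarterly Progress Report, vol. 48, 1958.
\bibitem{SB} A. Somekh-Baruch, ``Ratio list decoding,'' arXiv:1810.08161, 2018.
\bibitem{SGB67} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Information and Control}, vol. 10, 1967.
\bibitem{Gallager68} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Merhav14} N. Merhav, ``List decoding---random coding exponents and expurgated exponents,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Elias55} P. Elias, ``Coding for two noisy channels,'' in \emph{Third London Symposium on Information Theory}, 1955.
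\bibitem{Dobrushin62} R. L. Dobrushin, ``Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix,'' \emph{Theory Probab. Appl.}, vol. 7, 1962.
\bibitem{AW21} Y. Altu\u{g} and A. B. Wagner, ``On exact asymptotics of the error probability in channel coding: Symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{Honda15} J. Honda, ``Exact asymptotics for the random coding error probability,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
\bibitem{PPV10} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{TM14} V. Y. F. Tan and P. Moulin, ``Fixed error probability asymptotics for erasure and list decoding,'' arXiv:1402.4881, 2014.
\bibitem{EF26} N. Elkayam and M. Feder, ``One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding,'' arXiv:2608.15169, 2026.
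\bibitem{Moulin17} P. Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Gap26} ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212, 2026.
\bibitem{HK} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv:2501.10607, version of August 2026.
\bibitem{Liggett78} T. M. Liggett, ``Random invariant measures for Markov chains, and independent particle systems,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 45, 1978.
\bibitem{RA05} A. Ruzmaikina and M. Aizenman, ``Characterization of invariant measures at the leading edge for competing particle systems,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{AA09} L.-P. Arguin and M. Aizenman, ``On the structure of quasi-stationary competing particle systems,'' \emph{Ann. Probab.}, vol. 37, 2009.
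\bibitem{JRR17} \'E. Janvresse, E. Roy, and T. de la Rue, ``Poisson suspensions and Sushis,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 50, 2017.
\bibitem{Panchenko13} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{BFGG22} S. Barman, O. Fawzi, S. Ghoshal, and E. G\"urp{\i}nar, ``Tight approximation bounds for maximum multi-coverage,'' \emph{Math. Program.}, vol. 192, 2022.
\bibitem{LeCam60} L. Le Cam, ``An approximation theorem for the Poisson binomial distribution,'' \emph{Pacific J. Math.}, vol. 10, 1960.
\end{thebibliography}

\end{document}
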